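# Clearing Markets with Small Quantities: The Hardness of Saving a Few Partial Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari, Sandholm, and Suri showed that a combinatorial exchange with $k$ items can be cleared in polynomial time with at most $k$ partially accepted bids when maximizing surplus, and at most $k+1$ when maximizing trade volume. We ask whether an efficient algorithm can use fewer if it only has to match the best all-or-nothing outcome and all quantities are small. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove the following for every fixed $\varepsilon>0$.

In auctions with one unit of each item and bundles of at most three items, polynomial-time algorithms need $k-k^{\varepsilon}$ partial bids in the worst case. If bundles are arbitrary sets of items and each item has at most $k^{\varepsilon}$ units, they need all $k$. In exchanges with polynomially bounded quantities and no free disposal, they need $k$ partial bids to find any trade at all, and $k+1$ to match the best all-or-nothing trade volume. These bounds hold on markets that have an optimal solution with no partial bid. Conversely, in an auction with $n$ bids and at most $b$ units per item, $k-t$ partial bids suffice in time $n^{O(bt)}$ times a polynomial.

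## Introduction

In a combinatorial market, participants bid on bundles of goods, and the market maker decides which bids to accept. If every bid must be accepted whole or rejected, this problem is NP-hard (Rothkopf, Pekeč, & Harstad 1998). For exchanges it is inapproximable even with bundles of size three (Babaioff, Briest, & Krysta 2008).

Kothari, Sandholm, and Suri (2003) proposed accepting a few bids partially. A vertex of the linear program for a market with $k$ items has at most $k$ fractional coordinates, or $k+1$ for the trade volume objective. They also gave an exchange in which no trade is possible with fewer than $k$ partial bids.

### Necessary vs. Avoidable Partial Bids

In that example the market itself forces the partial bids. Suppose instead that the market has an optimal solution with no partial bid. The linear program may still return $k$ of them. How many of these can an efficient algorithm avoid?

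With exponentially large quantities the answer is none. Goldberg *et al.* (2020, Theorem 2.4) prove this for the closely related problem of consensus halving, using $k$ disjoint copies of a Partition instance. This is the closest earlier result that we know. Segal-Halevi (2019) gives related reductions for fair division. The hardness of these instances comes from their large numbers, and dynamic programming solves Partition when the numbers are small.

For small quantities, disjoint copies of an exact cover instance show only that $k^{1-\varepsilon}$ partial bids are needed. Testing whether a linear program has a degenerate vertex is NP-complete (Chandrasekaran, Kabadi, & Murty 1982), even in the strong sense (Fukuda, Liebling, & Margot 1997), but that statement does not separate zero fractional coordinates from $k$. Hardness results for sparse solutions of linear systems, such as those of Foster, Karloff, and Thaler (2015), compare a solution with the sparsest one rather than with the number of equations. We know of no earlier lower bound close to $k$ for small quantities.

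### Clearing Objectives

Bid $i$ is accepted to an extent $x_i\in[0,1]$, and it is *partial* if $0<x_i<1$. All quantities are integers.

In an *auction*, the auctioneer owns a fixed supply, may leave units unsold, and maximizes revenue. The auctioneer does not count as a bid. In an *exchange*, there are buy bids and sell bids, and demand must equal supply for every item, as in the programs of Kothari *et al.* The objective is either *surplus*, which is payments received minus payments made, or *trade volume*, which is the number of units bought subject to non-negative surplus.

We call it *hard* to distinguish yes-instances from no-instances if a randomized polynomial-time reduction maps satisfiable formulas to yes-instances always, and unsatisfiable formulas to no-instances with probability $1-o(1)$. No polynomial-time algorithm can then distinguish them unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

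### Our Results

Fix $\varepsilon>0$. Theorem 1 concerns single-unit auctions with bundles of at most three items. It is hard to distinguish auctions that can sell everything with no partial bid from auctions that need at least $k-k^\varepsilon$ partial bids to do so. Each price equals the size of its bundle, so selling everything maximizes revenue. In other words, given a solvable exact cover instance on $k$ elements, it is hard even to find a fractional exact cover with fewer than $k-k^\varepsilon$ fractional sets.

Theorem 2 closes the gap to zero versus $k$ when each item has at most $k^\varepsilon$ units and no bid asks for more than one unit of an item. It also shows that both bounds of Kothari *et al.*, $k$ and $k+1$, are exact computational thresholds for exchanges with polynomially bounded quantities.

Theorem 3 is a simple algorithm that saves $t$ partial bids in time $n^{O(bt)}$ times a polynomial, in auctions with at most $b$ units per item. Thus, for auctions, saving $t$ partial bids is hard if either $b$ or $t$ is a fixed positive power of $k$, and takes subexponential time if both are $k^{o(1)}$.

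## Single-Unit Auctions

A single-unit auction sells everything exactly when $Ax=\mathbf 1$ and $x\ge0$, where $A$ is its 0/1 item–bid matrix. We will build such a system with far more variables than degrees of freedom. Its variables stand for the probabilities of events of low polynomial degree, and its equations say that the parts of a partition have total probability one. The events are chosen so that, in a no-instance, very few of them can have probability $0$ or $1$ simultaneously.

### Events and Derivations

Let $\Omega$ be a product of finite, non-empty, ordered sets. An *event* is a subset of $\Omega$, identified with its indicator function. An *atom of width $j$* is an event obtained by fixing $j$ coordinates. Let $F_d$ be the linear span of the atoms of width at most $d$.

A *$d$-derivation* is a sequence of events, each of which is empty, an atom of width at most $d$, the union of two disjoint earlier members, or the difference of two nested earlier members. All its members lie in $F_d$. Complements can be derived, since $\Omega$ is an atom. The pairwise intersections of a $d$-derivation and a $d'$-derivation, in lexicographic order, form a $(d+d')$-derivation.

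A *$d$-family* is the set of members of a $d$-derivation that includes the empty event, all atoms of width at most $d$, and all events $A\cap\{\omega_u\le a\}$ with $A$ an atom of width less than $d$. A real function $L$ on the family is *additive* if $L(A\cup A')=L(A)+L(A')$ whenever $A,A'$ are disjoint and all three events belong to the family.

**Lemma 1** *An additive function on a $d$-family extends to a linear functional on $F_d$.*

PROOF. The atoms of width at most $d$ that fix no coordinate to its first value form a basis of $F_d$. Define the functional to agree with $L$ on this basis. Additivity gives $L(A)=\sum_aL(A\cap\{\omega_u=a\})$ for atoms $A$ of width less than $d$. So the two agree on all atoms, by induction on the number of coordinates fixed to their first value. They agree on the remaining events by induction along the derivation. □

### A Function That Few Inputs Cannot Control

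Let $f$ be a $\pm1$-valued function of $\pm1$-valued inputs, and let $B$ be a set of its inputs. A *weighting* $\sigma$ gives a real weight, possibly negative, to each assignment $\beta$ of the inputs outside $B$. Its *mass* is $\sum_\beta\sigma(\beta)$. Write $\sigma f=\sum_\beta\sigma(\beta)f(\cdot,\beta)$, a function of the inputs in $B$. We say that $f$ is

- *free* off $B$ if one assignment $\beta$ forces $f=1$ and another forces $f=-1$;
- *shiftable* off $B$ if $\sigma f\equiv1$ for some $\sigma$ of mass $0$;
- *neutral* off $B$ if $\sigma f\equiv0$ for some $\sigma$ of mass $1$.

A free function is both shiftable and neutral.

The next lemma uses the Sort function of Ambainis (2006). O'Donnell *et al.* (2014) used its powers as low-degree functions that are hard to make constant, in a line of work going back to Nisan and Wigderson (1995). We need a property that also withstands signed weights.

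**Lemma 2** *For every $C_0$ there is a function $f$, of some degree $d_0\ge1$, such that $\{f=1\}$ has a $d_0$-derivation and $f$ is shiftable off every set of fewer than $C_0d_0$ inputs.*

PROOF. Let $\tau(f)$ and $\nu(f)$ be the smallest sizes of a set off which $f$ is not free and not shiftable, respectively. Start with a single input, for which $d_0=\tau=\nu=1$. We describe a step that preserves derivability and the inequality $\tau/d_0>1/2$, and increases $\nu/d_0$ by at least $1/4$.

Take copies $a_1,a_2,b_1,b_2$ of $f$ on disjoint inputs, and form the Sort function
$$s=\tfrac12(a_1b_1+a_1b_2+a_2b_1-a_2b_2).$$
It is $\pm1$-valued and has degree $2d_0$. The event $\{s=1\}$ is the disjoint union of $\{a_1=b_1=b_2\}$ and $\{a_2=b_1=-b_2\}$. The complement of an event $\{e_1=e_2=e_3\}$ is the disjoint union of the three events $\{e_i=1,e_{i+1}=-1\}$, with cyclic indices. Hence $\{s=1\}$ has a $2d_0$-derivation.

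If three of the copies are free off $B$, then so is $s$. Thus $\tau(s)\ge2\tau$. If some $a_i$ and some $b_j$ are shiftable, then so is $s$: use the product of their weightings and fix the other inputs outside $B$ arbitrarily, which leaves the constant $\pm\frac12$. Similarly, $s$ is neutral if both $a$'s or both $b$'s are free. Therefore, if $s$ is neither shiftable nor neutral, $B$ contains at least $2\nu+\tau$ of its inputs.

Now take $r=p^2$ disjoint copies $s_1,\dots,s_r$ of $s$ and $2^r$ new inputs $w_j$, and put
$$f'=\sum_{j\in\{\pm1\}^r}w_j\prod_{i=1}^r\frac{1+j_is_i}{2}.$$
This function has degree $2rd_0+1$, and $\{f'=1\}$ has a $(2rd_0+1)$-derivation.

Let $|B|<2^p$, and let $S$ be any set of $p$ indices. Some pattern $j^*\in\{\pm1\}^S$ has no matching input $w_j$ in $B$. If every $s_i$ with $i\in S$ is free, then $f'$ is free: force the pattern $j^*$ and give all matching inputs $w_j$ the desired sign.

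Next, set all matching inputs $w_j$ to $1$, then to $-1$, and take half the difference. This operation has mass zero and turns $f'$ into $\prod_{i\in S}(1+j_i^*s_i)/2$. If each of these $s_i$ is shiftable or neutral, its weighting turns its factor into a non-zero constant, and so $f'$ is shiftable. Consequently,
$$\tau(f')\ge\min\{2^p,\,2(r-p)\tau\},\qquad \nu(f')\ge\min\{2^p,\,(r-p)(2\nu+\tau)\}.$$
Divided by $2rd_0+1$, these bounds tend to $\tau/d_0$ and $\nu/d_0+\tau/(2d_0)$ as $p$ grows. A large $p$ completes the step. □

Fix a large integer $C$, take $f$ from Lemma 2 with $C_0=5C$, and put $d=5d_0$. We define a function $\Gamma$ with values in $\{0,1,2,3\}$ from fourteen disjoint copies of $f$. The first two copies name an index $i\in\{0,1,2,3\}$, and the other twelve form four triples, one per index. If triple $i$ has exactly two entries $-1$, then $\Gamma$ takes one of the three values other than $i$, a different one for each of the three patterns. Otherwise $\Gamma=i$.

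Let $I$ be the input set of $\Gamma$, and let $\Pi_i$ be the product of the first two copies and the three copies in triple $i$. The definition gives the following properties.

- Each event $\{\Gamma=p\}$ has a $d$-derivation and is a polynomial of degree at most five in the copies.
- In this polynomial, $\Pi_i$ has the same coefficient $c_i=\pm1/32$ for all $p\ne i$, and coefficient $-3c_i$ for $p=i$.
- Hence $\chi=2\cdot\{\Gamma\in\{0,1\}\}-1$ has degree exactly $d$ in the inputs.

### The Starting Problem

We use the low-error PCP theorem of Dinur *et al.* (2011), in the form given by Dinur, Harsha, and Kindler (2015, Theorem 1.5). Consider systems of $N$ constraints, each on at most $q$ variables over an alphabet of size $\delta^{-O(1)}$, where $q$ is an absolute constant and $\delta=2^{-\Theta(\sqrt{\log N})}$. It is NP-hard to distinguish satisfiable systems from those in which no assignment satisfies more than a $\delta$ fraction of the constraints. We may assume that each constraint alone is satisfiable.

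From now on $N$ is sufficiently large in terms of $C$. **In the notation $N^{O(d)}$, the hidden constant is absolute.** Constants elsewhere may depend on $C$.

Following the sampling method of Zuckerman (1996), draw a list $V$ of $N^2$ independent random tuples, each consisting of $\ell=\lceil2\log N/\log(1/\delta)\rceil$ uniform constraints. For $u\in V$, let $\Sigma_u$ be the set of ways to choose a satisfying assignment for each constraint of $u$ separately. Then $|\Sigma_u|\le N^{O(1)}$, with an absolute exponent. Put $\Omega=\prod_{u\in V}\Sigma_u$.

Let $K$ be the following relaxation in the style of Sherali and Adams (1990). A point of $K$ consists of a linear functional $\mu$ on $F_{2d}$, non-negative on atoms and with $\mu(1)=1$, and a probability distribution $w_\xi$ on the alphabet for each variable $\xi$. For every occurrence of $\xi$ in a constraint of a tuple $u$, and every value $c$, we require
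$$\mu(\omega_u\text{ gives this occurrence the value }c)+\sum_{c'\ne c}w_\xi(c')=1.\tag{1}$$
Thus $K$ is a polytope with $N^{O(d)}$ coordinates and inequalities. On any $2d$ coordinates of $\Omega$, the functional $\mu$ is a genuine probability distribution.

Put $\eta=1/\log^2N$. Call $u$ *heavy* if $\mu(\omega_u=a)\ge\eta$ for some $a$.

**Lemma 3** *In a no-instance, with probability $1-o(1)$ over $V$, every point of $K$ has at most $6N$ heavy tuples.*

PROOF. Sample each variable $\xi$ independently from $w_\xi$. By (1), each constraint of a heavy tuple is satisfied with probability at least $\eta^q$. Such constraints therefore form at most a $\delta\eta^{-q}\le\sqrt\delta$ fraction of all constraints. A random tuple lies inside a fixed set of this density with probability at most $1/N$. So the probability that any such set contains $6N$ tuples is at most $2^N\binom{N^2}{6N}N^{-6N}\le2^N(e/6)^{6N}=o(1)$. □

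### Masked Events

A *random selector* $G:\Omega\to\{0,1,2,3\}$ is obtained as follows. For each input $v\in I$, independently choose a uniform tuple $u_v\in V$ and a uniform table $H_v:\Sigma_{u_v}\to\{\pm1\}$. Then $G(\omega)$ is the value of $\Gamma$ on the inputs $z_v=H_v(\omega_{u_v})$.

Let $A_1,A_2,A_3\in F_d$ partition $\Omega$, with empty parts allowed. Let $P_1,P_2,P_3\subset\{0,1,2,3\}$ have a common size $e\in\{1,2\}$, and suppose that some value $i$ lies in none of them. The event
$$\sum_{j=1}^3A_j\cdot\{G\in P_j\}$$
and its complement are called *masked events*. They lie in $F_{2d}$. The next lemma says that a masked event cannot often get value zero unless it also often gets a negative value.

**Lemma 4** *Fix a point of $K$ with at most $6N$ heavy tuples, and fix the sets $A_j$ and $P_j$. For either masked event $y$, over a random selector,*
$$\Pr[\mu(y)=0]\le N^{O(d)}\Pr[\mu(y)<0]+O(N^{-Cd}).$$

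PROOF. Let $B=\{v:u_v\text{ is heavy}\}$. Except with probability $2^{|I|}(6/N)^{Cd}$, we have $|B|<Cd$. Fix such a choice of the tuples $u_v$.

Call the tables a *local minimum* if no flip of at most $d$ table entries decreases $\mu(y)$. There are $N^{O(d)}$ such flips, and each preserves the distribution of the tables. If $\mu(y)=0$ and the tables are not a local minimum, some flip makes $\mu(y)$ negative. It therefore suffices to show that local minima have probability $e^{-\Omega(\log^2N)}$.

Regard $y$ as a multilinear polynomial of degree at most $d$ in the $z_v$, with coefficients in $F_d$. For $T\subseteq I$ with $1\le|T|\le d$, let $\partial_T$ be the derivative in the inputs of $T$. For $a\in\prod_{v\in T}\Sigma_{u_v}$, let $[a]$ be the event that $\omega_{u_v}=a_v$ for all $v\in T$, and put
$$D_T(a)=\mu([a]\cdot\partial_Ty).$$
This number depends only on the tables outside $T$. By multilinearity, flipping the entries $H_v(a_v)$ for $v\in T$ changes $\mu(y)$ by
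$$\sum_{\emptyset\ne T'\subseteq T}D_{T'}(a|_{T'})\prod_{v\in T'}\bigl(-2H_v(a_v)\bigr).\tag{2}$$
Let $\mathcal H_T$ be the hypergraph with an edge $\{(v,a_v):v\in T\}$ for each $a$ with $D_T(a)\ne0$.

*Some $\mathcal H_T$ has many disjoint edges.* Write $\Pi_i=\sum_Tg_Tz^T$, where $T$ ranges over sets disjoint from $B$, $z^T=\prod_{v\in T}z_v$, and $g_T$ is a polynomial in the inputs in $B$. All five factors of $\Pi_i$ are shiftable off $B$. Applying the product of their weightings gives an identity $\sum_T\lambda_Tg_T=1$. Since each weighting has mass zero, only sets $T$ that meet all five factors occur. There are finitely many possible sets $B$, so the $\lambda_T$ are bounded by a constant. Applying $\mu$, we find such a set $T$ with $|\mu(g_T)|\ge\kappa$, for a constant $\kappa>0$.

Every monomial $z^S$ of $\partial_T\Pi_i-g_T$ contains an input $v\notin B$. Given the other tables,
$$\mu(z^S)=\sum_aH_v(a)\,\mu\bigl(\{\omega_{u_v}=a\}\,z^{S\setminus v}\bigr)$$
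is a sum with independent random signs. Its coefficients are bounded in absolute value by $\mu(\omega_{u_v}=a)<\eta$, so their squares sum to at most $\eta$. Apply Hoeffding's inequality to all monomials of degree at most $d$ that contain an input outside $B$. Except with probability $e^{-\Omega(1/\eta)}$, we obtain $|\mu(\partial_T\Pi_i)|\ge\kappa/2$.

As a polynomial in the fourteen copies of $f$, the event $y$ has degree at most five. The coefficient of $\Pi_i$ is $\pm\sum_jA_j\,e\,c_i=\pm e/32$, whatever the partition. Since $T$ meets all five factors of $\Pi_i$, we get $\partial_Ty=\pm(e/32)\partial_T\Pi_i$. Hence
$$\Bigl|\sum_aD_T(a)\Bigr|=\Omega(1)\qquad\text{and}\qquad|D_T(a)|=O(\mu([a])).$$
Give the edge $a$ the weight $\mu([a])$. The edges of $\mathcal H_T$ have total weight $\Omega(1)$, and those through any one vertex have weight less than $\eta$. A maximal set of disjoint edges therefore has at least $t$ members, where $t=\Omega(\log^2N)$.

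*Many disjoint edges make a local minimum unlikely.* Put $t_j=t(4d2^d)^{j-d}$. Call $T$ *large* if $\mathcal H_T$ has at least $t_{|T|}$ disjoint edges. For every $T$, choose a maximum set $\mathcal M_T$ of disjoint edges of $\mathcal H_T$ by a fixed rule.

Suppose that $T$ is large and inclusion-minimal. The edges of all the $\mathcal H_{T'}$ with $\emptyset\ne T'\subsetneq T$ can be hit by at most $2^dd\,t_{|T|-1}=t_{|T|}/4$ vertices. At least three quarters of the edges of $\mathcal M_T$ avoid these vertices. For each such edge, (2) reduces to its non-zero term $T'=T$, which must be positive at a local minimum.

For a fixed $T$, condition on the tables outside $T$. This determines $\mathcal M_T$ and whether $T$ is large. The signs of the terms $T'=T$ for the edges of $\mathcal M_T$ are then independent and uniform. If $T$ is large, the probability that three quarters of them are positive is at most $e^{-t_1/8}$. A union bound over the constantly many sets $T$ finishes the proof. □

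### The Auction

Put $M=N^{Cd}$ and $R=N(2N^2)^d\dim F_d=N^{O(d)}$. We take $C$ large enough that $M>R$.

An atom of width at most $d$ in the inputs of a selector is a disjoint union of $N^{O(d)}$ atoms of $\Omega$ of width at most $d$. So every event $\{G\in P\}$ has a $d$-derivation of length $N^{O(d)}$. Together with the intersection rule for derivations, this supplies the families used below.

**Build-System**

1. Draw independent random selectors $G_1,\dots,G_M$.
2. For $1\le i\le M$, form a $d$-family $\mathcal D_i$ of size $N^{O(d)}$ that contains all events $\{G_j\in P\}$ with $0<|j-i|\le R$ and depends only on these selectors. *Block $i$* consists of all masked events formed with $G_i$ from partitions with $A_1,A_2\in\mathcal D_i$.
3. *Block $0$* is a $2d$-family of size $N^{O(d)}$ that is closed under complement and contains all events of blocks $1,\dots,R$.
4. Each block has one non-negative variable for each of its events. Whenever at most four variables come from blocks whose indices differ by at most $R$, and their events partition $\Omega$, require that they sum to $1$.
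5. Add non-negative variables $w_\xi(c)$, the equations $\sum_cw_\xi(c)=1$, and the equations (1), written with the block-$0$ variables of the atoms $\{\omega_u=a\}$.

Every event depends on a constant number of coordinates, so the construction takes polynomial time. Each block has $N^{O(d)}$ variables and is closed under complement. Each variable occurs in at least one and at most $N^{O(d)}$ equations.

A satisfying assignment determines a point $\omega^*\in\Omega$. Evaluating every event at $\omega^*$, and making each $w_\xi$ a point mass, gives a 0/1 solution. It remains to analyze no-instances. We first show that the many blocks add no degrees of freedom.

**Lemma 5** *With probability $1-o(1)$, for every solution $x$ there is a point of $K$ such that the variable of each event $y$, in each block, equals $\mu(y)$.*

PROOF. Let $\chi_j=2\cdot\{G_j\in\{0,1\}\}-1$. We claim that, with probability $1-o(1)$, any $R$ consecutive functions $\chi_j$ span $F_d$.

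A non-zero functional $L$ on $F_d$ is non-zero on some atom of width exactly $d$. With probability $N^{-2d}$, the inputs of a fixed degree-$d$ monomial of $\chi$ are assigned, in order, the coordinates of this atom. Then $L(\chi_j)$ is a non-zero multilinear polynomial of degree at most $d$ in the table entries, so it is non-zero with probability at least $2^{-d}$. Thus each batch of $N(2N^2)^d$ selectors enlarges a proper subspace except with probability $e^{-N}$. A union bound proves the claim.

Now let $x$ be a solution. Empty events have value zero, since the block then also contains $\Omega$, which has value one. On block $0$ the solution is additive, because two disjoint events and the complement of their union form a partition. Lemma 1 gives a functional $\mu$, and step 5 puts $(\mu,w)$ in $K$.

Define the error $\rho(y)=x(y)-\mu(y)$ of each event variable. Errors sum to zero in each equation of step 4. They vanish in block $0$, and hence in blocks $1,\dots,R$, whose events have their complements in block $0$.

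Let $i>R$, and suppose that the errors vanish in all earlier blocks. Write $\varphi_p=\{G_i=p\}$. For a partition with $A_1,A_2\in\mathcal D_i$, let $\rho(p,q,r)$ be the error of $A_1\varphi_p+A_2\varphi_q+A_3\varphi_r$.

Restrict the indices to any three of the four values. If $p\ne p'$, $q\ne q'$ and $r\ne r'$, then
$$\rho(p,q,r)+\rho(p',q',r')=\rho(p',q,r)+\rho(p,q',r').$$
Indeed, the two sides split the same masked event, whose complement is in the block. With three values available, any two pairs $(q,r)$ have a third pair that differs from each of them in both places. So $\rho(p,q,r)-\rho(p',q,r)$ does not depend on $(q,r)$.

For $A\in\mathcal D_i$, define $L_{pr}(A)=\rho(A\varphi_p+\bar A\varphi_r)-\rho(\varphi_r)$. The independence just proved gives $L_{rp}=-L_{pr}$ and
$$\rho(p,q,r)=\rho(\varphi_r)+L_{pr}(A_1)+L_{qr}(A_2).\tag{3}$$
Taking $q=p$ shows that $L_{pr}$ is additive. By Lemma 1, it extends to a linear functional on $F_d$.

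Let $p,q,r,s$ be the four values in any order, and let $i-R\le j<i$. Put $\psi_c=\{G_j=c\}$, $A=\psi_0+\psi_1$ and $E=\varphi_p+\varphi_q$. The four events
$$A\varphi_p+\bar A\varphi_r,\qquad A\varphi_q+\bar A\varphi_s,\qquad E\psi_2+\bar E\psi_0,\qquad E\psi_3+\bar E\psi_1$$
partition $\Omega$: the first two sum to $AE+\bar A\bar E$, and the last two sum to its complement. The last two belong to block $j$, where errors vanish. With $L=L_{pr}+L_{qs}$, we obtain
$$L(A)=-\rho(\varphi_r)-\rho(\varphi_s).$$
Since $\sum_c\rho(\varphi_c)=0$, we also have
$$L(1)=\rho(\varphi_p)+\rho(\varphi_q)-\rho(\varphi_r)-\rho(\varphi_s)=2L(A).$$
Thus $L(\chi_j)=0$ for all these $j$, and so $L=0$.

Exchanging $q$ and $s$ gives $L_{pr}-L_{qs}=0$ as well, so every $L_{pr}$ vanishes. The four errors $\rho(\varphi_c)$ are then equal, and hence zero. By (3), every $\rho(p,q,r)$ is zero. The other events of block $i$ are complements of these events, unions of two of them as above, or complements of such unions. Their errors vanish too. □

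The final counting step is a union bound over the constraints that define a vertex, as in Clarkson (1995).

**Lemma 6** *In a no-instance, with probability $1-o(1)$, every solution has at most $N^{O(d)}$ variables equal to $0$ or $1$.*

PROOF. Fix $V$ as in Lemma 3. At a point of $K$, call a block *feasible* if $\mu(y)\ge0$ for all its events, and *tight* if $\mu(y)=0$ for one of them.

Consider the blocks $i\ge1$ in one residue class modulo $R+1$, and condition on the selectors of the other classes. The families $\mathcal D_i$ of this class are now fixed, and its blocks are independent. At a fixed point of $K$, summing Lemma 4 over a block gives
$$\Pr[\text{tight}]\le W(\Pr[\text{not feasible}]+\gamma),$$
where $1\le W=N^{O(d)}$ and $\gamma=O(1/M)$.

Give a block the score $0$ if it is not feasible, $1+1/W$ if it is feasible and tight, and $1$ otherwise. Its expected score is at most $1+\gamma$. Apply Markov's inequality to the product of the scores. For any set of blocks in the class, the probability that all are feasible and at least $h$ are tight is at most
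$$(1+\gamma)^M(1+1/W)^{-h}=O(2^{-h/W}).\tag{4}$$

Let $D=N^{O(d)}$ be the number of coordinates of $K$. Suppose that some point of $K$ makes all blocks of the class feasible and at least $h+D$ of them tight. The same then holds at a vertex of the polytope that these blocks cut out of $K$. This vertex is determined by the equations of $K$ and at most $D$ tight inequalities.

There are at most $(MN^{O(d)})^D=2^{N^{O(d)}}$ ways to name these inequalities, where a masked event is named by its block, its sets $A_j,P_j$, and whether it is complemented. For each way, condition on the at most $D$ selectors involved. If the named inequalities determine a point of $K$, apply (4) at that point to the remaining blocks. For a suitable $h=N^{O(d)}$, the total probability over all names and all $R+1$ classes is $o(1)$.

By Lemma 5, a solution comes from a point of $K$ at which every block is feasible. So at most $(R+1)(h+D)$ of the blocks $1,\dots,M$ are tight. Blocks are closed under complement, so every integral variable lies in a tight block, lies in block $0$, or is one of the $w_\xi(c)$. □

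We conclude with the main result.

**Theorem 1** *Fix $\varepsilon>0$. Consider single-unit auctions with $k$ items in which every bundle has at most three items, every item is in at most four bids, and every price equals the size of its bundle. It is hard to distinguish the following cases.*

- *Yes: an allocation with no partial bid sells every item.*
- *No: every allocation that sells every item has at most $k^\varepsilon$ bids that are not partial, and at least $k-k^\varepsilon$ that are.*

PROOF. We modify the output of **Build-System** in three steps.

First, replace an equation $y_1+\dots+y_r=1$ with $r>4$ by
$$y_1+y_2+s'=1,\qquad s+s'=1,\qquad s+y_3+\dots+y_r=1,$$
with new non-negative variables $s,s'$, and repeat. Only the equations of step 5 are affected, so this adds $N^{O(d)}$ variables.

Second, replace a variable that occurs in $r>3$ equations by a path of $2r-1$ variables in which neighbors sum to $1$. The $r$ variables in odd positions take over its occurrences. This multiplies the number of integral variables by at most $N^{O(d)}$.

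Third, keep a maximal linearly independent subset of the equations, right-hand sides included. This preserves the solution set, and each variable still occurs in an equation.

Make each of the $k$ remaining equations an item and each of the $n$ variables a bid. Then $k\ge n/4\ge N^{Cd}/4$, and $k\le n$ whenever a solution exists. A yes-instance has a 0/1 solution. In a no-instance, Lemma 6 bounds the number of integral variables by $N^{cd}$ for an absolute constant $c$. Choosing $C>2c/\varepsilon$ makes this at most $k^\varepsilon$. □

## Multi-Unit Auctions and Exchanges

To remove the term $k^\varepsilon$, we replace the equations by slightly fewer random sums of equations. We only add equations that have no variable in common, so all coefficients remain $0$ or $1$.

### Random Sums of Equations

Consider a graph on $m$ vertices with maximum degree at most $8$. Mark each vertex independently with probability $1/2$, and call it *kept* if it is marked and none of its neighbors is. Choose each kept vertex independently with probability $1/2$. Let $X\in\{0,1\}^m$ indicate the chosen vertices, which form an independent set.

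For comparison, let $Y\in\{0,\pm1\}^m$ have independent entries, each equal to $1$ and to $-1$ with probability $\alpha/2$, where $\alpha=2^{-30}$.

The next two lemmas adapt the argument of Kahn, Komlós, and Szemerédi (1995) for random sign matrices, as simplified by Tao and Vu (2006), to the dependent entries of $X$. The use of level sets is due to Halász (1977).

**Lemma 7** *There is a constant $\sigma_0$ such that every $v\in\mathbb Z^m$ with $\sigma\ge\sigma_0$ non-zero entries satisfies $\Pr[X\cdot v=0]\le\frac1{16}\Pr[Y\cdot v=0]$.*

PROOF. For $\theta\in\mathbb R/\mathbb Z$, put $g(\theta)=\sum_e\sin^2(\pi v_e\theta)$. The mean of $g$ is $\sigma/2$.

Partition the vertices into $65$ classes, within each of which all distances exceed two. In one class, vertices are kept independently, each with probability at least $2^{-9}$. Using the class that contributes most to $g(\theta)$, we get
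$$|\mathbb E\,e^{2\pi i\theta X\cdot v}|\le\mathbb E\prod_{e\text{ kept}}\bigl(1-\tfrac12\sin^2(\pi v_e\theta)\bigr)\le e^{-cg(\theta)},\qquad c=2^{-17}.$$
Thus $\Pr[X\cdot v=0]\le\int e^{-cg}$. Put $J=\int e^{-4\alpha g}$. Then
$$\Pr[Y\cdot v=0]=\int\prod_e\bigl(1-2\alpha\sin^2(\pi v_e\theta)\bigr)\,d\theta\ \ge\ J\ \ge\ e^{-2\alpha\sigma},$$
where the last step is Jensen's inequality.

Let $S_t=\{\theta:g(\theta)\le t\}$. Since $\sqrt g$ is subadditive, the $32$-fold sumset of $S_t$ lies in $S_{1024t}$. Non-empty compact subsets of the circle satisfy $|S+S'|\ge\min\{1,|S|+|S'|\}$ (Macbeath 1953). For $t<\sigma/2048$ we have $|S_{1024t}|<1$, and so $|S_t|\le|S_{1024t}|/32$. Therefore
$$\int e^{-cg}=\int_0^\infty ce^{-ct}|S_t|\,dt\le\frac1{32}\int e^{-8\alpha g}+e^{-4\alpha\sigma}\le\Bigl(\frac1{32}+e^{-2\alpha\sigma}\Bigr)J.$$
This is at most $J/16$ for large $\sigma$. □

**Lemma 8** *Let $U\subseteq\mathbb R^m$ be a rational subspace of dimension at most $k$, and let $X_1,\dots,X_k$ be independent copies of $X$. The probability that some $v\in U$ with at least $\sigma_0$ non-zero entries is orthogonal to all of them is at most $2^{-\Omega(k)}$.*

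PROOF. By adding isolated vertices and enlarging $U$, we may assume that $\dim U=k$. Say that some vectors *generate* the space that they span together with $U^\perp$.

In the event under consideration, $X_1,\dots,X_k$ generate a proper subspace $Z$, and $Z^\perp$ contains a vector with at least $\sigma_0$ non-zero entries. Only such spaces are considered below. Put $p_Z=\Pr[X\in Z]$ and $q_Z=\Pr[Y\in Z]$. A generic integer vector of $Z^\perp$ has at least $\sigma_0$ non-zero entries, and the vectors of $\{0,\pm1\}^m$ orthogonal to it are exactly those in $Z$. Lemma 7 therefore gives $p_Z\le q_Z/16$.

Since $\dim(Z/U^\perp)<k$, some $X_j$ lies in the space generated by the others. So the spaces with $p_Z\le(1-\alpha)^{k/4}$ contribute probability at most $k(1-\alpha)^{k/4}$ in total.

Now let $p_Z>(1-\alpha)^{k/4}$, and take $h=\lfloor k/2\rfloor$ independent copies $Y_1,\dots,Y_h$ of $Y$. A subspace of codimension $j$ contains $Y$ with probability at most $(1-\alpha)^j$, because $j$ of the coordinates are determined by the others. Conditioned on all lying in $Z$, the $Y_j$ are thus linearly independent modulo $U^\perp$ except with probability $h(1-\alpha)^{k/2}/q_Z\le1/2$.

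If they are linearly independent and the $X_j$ generate $Z$, then the $Y_j$ together with some $k-h$ of the $X_j$ generate $Z$, and the other $h$ vectors $X_j$ lie in $Z$. Hence
$$\tfrac12q_Z^h\Pr[X_1,\dots,X_k\text{ generate }Z]\le p_Z^h\sum_{|S|=k-h}\Pr[Y_1,\dots,Y_h,(X_j)_{j\in S}\text{ generate }Z].$$
For each $S$, the events on the right are disjoint for different $Z$. These spaces therefore contribute at most $2\cdot2^k\cdot16^{-h}\le8\cdot2^{-k}$. □

### Surplus and Trade Volume

**Theorem 2** *Fix $\varepsilon>0$. Each of the following pairs of cases is hard to distinguish in markets with $k$ items and polynomially bounded quantities and prices.*

1. *In auctions with at most $k^\varepsilon$ units per item, where every bundle is a set of items priced at its size: the whole supply can be sold with no partial bid, or selling it requires at least $k$ partial bids.*
2. *In exchanges without free disposal: positive surplus and volume are possible with no partial bid, or every non-zero trade has at least $k$ partial bids.*
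3. *In exchanges without free disposal, given a target volume: the target is the maximum trade volume and is attained with no partial bid, or reaching it requires at least $k+1$ partial bids.*

PROOF. Take an auction with $n_0$ bids from the proof of Theorem 1, with exponent $1/2$. In a no-instance, each of its solutions has at most $\sqrt{n_0}$ integral coordinates. Let $A$ be the matrix of $n_0$ disjoint copies of this auction. It has $n=n_0^2$ columns. Put
$$s=\lceil2n_0^{3/2}\rceil+1,\qquad k=n+2-s.$$

Join two rows of $A$ if they share a bid. This graph has maximum degree at most $8$. Draw $X_1,\dots,X_k$ as above. Let $Q$ be the matrix with rows $X_j^{\mathsf T}A$, and put $b_j=X_j\cdot\mathbf 1\le n$. Then $Q$ is a 0/1 matrix. With probability $o(1)$ it has a zero row or column, in which case we output a fixed yes-instance. In a yes-instance, $Qx=b$ has a 0/1 solution.

In a no-instance, we claim that the following holds with probability $1-o(1)$:

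$$\text{every }(x,\lambda)\in[0,1]^{n+1}\text{ with }\lambda>0\text{ and }Qx=\lambda b\text{ has at least }k\text{ fractional coordinates.}\tag{5}$$

A counterexample has at least $s$ integral coordinates. Put $v=Ax-\lambda\mathbf 1$, which is orthogonal to every $X_j$. On a copy where $v$ vanishes, $x/\lambda$ is a solution. There $x\le\lambda$, so the integral coordinates of $x$ are also integral in $x/\lambda$. Such copies contribute at most $n_0^{3/2}$ integral coordinates in total. Hence $v$ is non-zero on at least $\sqrt{n_0}\ge\sigma_0$ copies.

Once we fix $s$ integral coordinates and their values, $k-1$ coordinates remain free, so $v$ lies in a fixed rational subspace of dimension at most $k$. There are at most $(2n+2)^s=2^{o(k)}$ such choices. Lemma 8 now proves (5).

For part 1, use the columns of $Q$ as bundles and $b$ as the supply, and apply (5) with $\lambda=1$. Taking $\lceil n^{1/\varepsilon}\rceil$ disjoint copies of this auction preserves both cases and makes each supply at most the $\varepsilon$-th power of the number of items.

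For part 2, use a single copy. The columns of $Q$ are buy bids at one dollar per unit, and one seller offers the bundle $b$ at price zero. A non-zero trade accepts this seller to some extent $\lambda>0$, so (5) applies.

For part 3, write $k_0$ for the number of rows of $Q$, and form two markets on separate items. In the first, the columns of $Q$ are buy bids and one seller offers $b$, all at one dollar per unit. In the second, the columns are sell bids and one buyer asks for $b$, all at two dollars per unit. Identify the first items of the two markets. This leaves $k=2k_0-1$ items.

Let $(x,\lambda)$ and $(x',\lambda')$ be the acceptance levels in the two markets, and put $W=\sum_jb_j$. Balance on the shared item says that $(Qx)_1-\lambda b_1$ and $(Qx')_1-\lambda'b_1$ have a common value $t$. The corresponding differences vanish on all other items. The surplus is therefore $t-2t=-t$, and the volume is $(\lambda+\lambda')W+t$.

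With non-negative surplus, the volume is at most $2W$, with equality exactly when $\lambda=\lambda'=1$ and $Qx=Qx'=b$. Take $2W$ as the target. A yes-instance attains it with no partial bid. By (5), a no-instance needs $2k_0=k+1$. □

### Saving a Few Partial Bids

The remaining range of parameters can be handled by enumeration.

**Theorem 3** *Consider an auction with $n$ bids, $k$ items, and at most $b$ units per item, and let $1\le t\le k$. By solving at most $(n+1)^{bt}$ linear programs, we can find an allocation with at most $k-t$ partial bids whose revenue is at least the all-or-nothing optimum.*

PROOF. Choose any $t$ items. An optimal all-or-nothing allocation accepts at most $bt$ bids that contain one of them. Try every feasible set of at most $bt$ such bids. Accept these bids, reject all other bids that contain a chosen item, and find an optimal vertex of the linear program for the remaining bids and supply. This program has $k-t$ supply constraints, so the vertex has at most $k-t$ fractional coordinates. Return the best allocation found. □

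If $bt=k^{o(1)}$, this algorithm runs in subexponential time. So neither the term $k^\varepsilon$ in Theorem 1 nor the supply $k^\varepsilon$ in Theorem 2 can be lowered to $k^{o(1)}$, unless every problem in NP has a randomized subexponential-time algorithm.

## Conclusions

We studied how many partial bids an efficient algorithm needs in order to match the best all-or-nothing outcome. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the linear programming bounds of $k$ and $k+1$ cannot be lowered for exchanges without free disposal, even with polynomially bounded quantities. For single-unit auctions with bundles of at most three items, any constant number of partial bids can be saved in polynomial time, but $k^\varepsilon$ cannot.

Our reductions are randomized, and it would be interesting to make them deterministic. They also produce very large markets. Determining how many partial bids can be saved on the markets that arise in practice is a separate question.

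## References

Ambainis, A. 2006. Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences* 72.

Babaioff, M.; Briest, P.; and Krysta, P. 2008. On the approximability of combinatorial exchange problems. In *Symposium on Algorithmic Game Theory (SAGT)*.

Chandrasekaran, R.; Kabadi, S. N.; and Murty, K. G. 1982. Some NP-complete problems in linear programming. *Operations Research Letters* 1.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

Dinur, I.; Fischer, E.; Kindler, G.; Raz, R.; and Safra, S. 2011. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity* 20.

Dinur, I.; Harsha, P.; and Kindler, G. 2015. Polynomially low error PCPs with polyloglog n queries via modular composition. In *ACM Symposium on Theory of Computing (STOC)*. arXiv:1505.06362.

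Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *Conference on Learning Theory (COLT)*. arXiv:1412.4832.

Fukuda, K.; Liebling, T. M.; and Margot, F. 1997. Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron. *Computational Geometry* 8.

Goldberg, P. W.; Hollender, A.; Igarashi, A.; Manurangsi, P.; and Suksompong, W. 2020. Consensus halving for sets of items. arXiv:2007.06754.

Halász, G. 1977. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8.

Kahn, J.; Komlós, J.; and Szemerédi, E. 1995. On the probability that a random ±1-matrix is singular. *Journal of the American Mathematical Society* 8.

Kothari, A.; Sandholm, T.; and Suri, S. 2003. Solving combinatorial exchanges: Optimality via a few partial bids. In *ACM Conference on Electronic Commerce (ACM-EC)*.

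Macbeath, A. M. 1953. On measure of sum sets II: The sum-theorem for the torus. *Proceedings of the Cambridge Philosophical Society* 49.

Nisan, N., and Wigderson, A. 1995. On rank vs. communication complexity. *Combinatorica* 15.

O'Donnell, R.; Sun, X.; Tan, L.-Y.; Wright, J.; and Zhao, Y. 2014. A composition theorem for parity kill number. In *IEEE Conference on Computational Complexity (CCC)*. arXiv:1312.2143.

Rothkopf, M. H.; Pekeč, A.; and Harstad, R. M. 1998. Computationally manageable combinatorial auctions. *Management Science* 44.

Segal-Halevi, E. 2019. Fair division with bounded sharing. arXiv:1912.00459. Later version with S. Bismuth and I. Bliznets.

Sherali, H. D., and Adams, W. P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3.

Tao, T., and Vu, V. 2006. On random ±1 matrices: Singularity and determinant. *Random Structures and Algorithms* 28.

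Zuckerman, D. 1996. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing* 25.
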